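# Expressibility of Recursive Queries and Existence of Ontologies in Ontology-Based Data Access

Claude

*Autonomous unpublished manuscript*

## Abstract

In ontology-based data access, a source query is expressible if some union of conjunctive queries (UCQ) over the ontology has the same answers on every source database. An ontology never helps to express a source UCQ, but it can be indispensable for a recursive query. We show that expressibility of monadic Datalog queries is 2ExpTime-complete for $\mathcal{ELHI}$-ontologies and GAV mappings with connected bodies, provided that the ontology has finite depth or the mappings export a concept that marks the constants. Under the same assumptions, it is decidable for frontier-guarded Datalog and for conjunctive regular path queries. For monadic Datalog queries and connected mappings, we also decide in 3ExpTime whether *any* $\mathcal{ELHI}$-ontology makes the query expressible, and construct one if so. Without connectedness, both problems are undecidable already in $\mathcal{EL}$. With neither finite depth nor marked constants, expressibility is undecidable in $\mathcal{EL}$ even for a fixed query and fixed connected mappings.

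## 1 Introduction

In ontology-based data access (OBDA), users query data sources through the vocabulary of an ontology, to which the sources are linked by mappings (Poggi et al. 2008). Such a system is useful only if the queries that matter on the sources can still be asked through the ontology. Lutz, Marti, and Sabellek (2018) formalized this as the *expressibility problem*. They determined its complexity for UCQs, global as view (GAV) mappings, and description logics up to $\mathcal{ELHI}$.

Their analysis shows that a source UCQ that is expressible under some ontology is also expressible under the empty one. In their setting, the ontology can thus only do harm. They ask for a study of settings in which it is needed, and name Datalog source queries, ontologies from the $\mathcal{EL}$ family, and UCQ target queries as an example. There, all recursion has to be supplied by the ontology.

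We study two problems in this setting. The first is expressibility under a given ontology. The second, *ontology existence*, arises when the first has a negative answer: can the query be made expressible by choosing another ontology, or must the mappings change? Verifying a given target query for a monadic Datalog (MDL) source query raises no new question of decidability. It reduces to MDL equivalence (Cosmadakis et al. 1988; Bienvenu et al. 2016).

Expressibility has also been studied under the name of query abstraction, for non-recursive source queries (Cima 2017; Cima et al. 2022; Leclère, Mugnier, and Pérution-Kihli 2025). For the empty ontology and identity mappings, it is the boundedness problem. This problem is 2ExpTime-complete for MDL (Cosmadakis et al. 1988; Benedikt et al. 2015) and undecidable for Datalog (Gaifman et al. 1993). The closest work is on recursive queries over recursive views (Francis, Segoufin, and Sirangelo 2015; Benedikt et al. 2020; 2024). It asks whether a query is a monotone function of the views and whether it then has a rewriting in a language such as Datalog. We ask whether the recursion in the views already suffices, so that the rewriting needs none.

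The standard candidate for a target query is obtained by applying the mappings to the source query. For a recursive query, this candidate is infinite. We must instead decide whether every match of the source query has a *bounded* set of consequences that forces the query to hold, whichever database produced them. The difficulty is that different sets can fail to do so because of different countermodels. We show that it suffices to track two countermodels at a time, on overlapping layers of a tree. This leads to a simple fixpoint computation.

To state our results, call an OBDA specification *tame* if its mapping bodies are connected and, in addition, its ontology has finite depth or its mappings export a concept that marks the constants. Such a concept can always be added, and no expressible query is lost by adding it.

1. For tame $\mathcal{ELHI}$ specifications, expressibility of MDL queries is 2ExpTime-complete. So is the existence of a UCQ rewriting of an MDL query over connected MDL views.
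2. For tame $\mathcal{ELHI}$ specifications, expressibility is decidable for all Datalog queries that come with a definition in monadic second-order logic (MSO).
3. For MDL queries and connected mappings, ontology existence in $\mathcal{EL}$, $\mathcal{ELI}$, and $\mathcal{ELHI}$ is in 3ExpTime and 2ExpTime-hard. A canonical ontology works whenever any ontology does.
4. Dropping either half of tameness makes expressibility undecidable in $\mathcal{EL}$. Dropping connectedness also makes ontology existence undecidable.

We take two ideas from Benedikt et al. (2020): connected views act locally on suitable expansions of MDL queries, and a disconnected view can produce a grid. Our way of gluing countermodels adapts the amalgamation of Cherlin, Shelah, and Shi (1999). The central combinatorial question is akin to separation by local languages, studied for words by Place, van Rooijen, and Zeitoun (2014). Three routine proofs are given in the appendix.

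## 2 Preliminaries

*Databases and Queries.* A database $D$ over a schema $\mathbf S$ is a finite set of facts whose relations have positive arity. Its set of constants is $\mathsf{adom}(D)$, and $D|_Z$ consists of its facts that use only constants from $Z$. We write $D\to D'$ if there is a homomorphism from $D$ to $D'$. Conjunctive queries (CQs) may contain equalities, but no constants. A UCQ is a finite, possibly empty, union of CQs. We view databases as Boolean CQs when convenient.

Datalog rules contain no constants or equalities, their bodies are non-empty, and each head variable occurs in the body. Relations in rule heads are *intensional*. A Datalog query has a goal relation, of any arity, that occurs in no body. It is an *MDL query* if all other intensional relations are unary. A body is *connected* if the graph that links any two variables sharing an atom is connected. We never require the bodies of source queries to be connected.

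*Views.* A *view program* $V$ is a Datalog program over $\mathbf S$ in which every intensional relation that occurs in a body is unary. Some intensional relations are declared *visible*, and $V(D)$ is the set of visible facts derived from $D$. The program is *connected* if all its bodies are. A *UCQ rewriting* of $q_s$ over $V$ is a UCQ $q$ with $q(V(D))=q_s(D)$ for all $D$.

*Ontology-Based Data Access.* A *role* is a role name $r$ or an inverse $r^-$, and $r^-(x,y)$ stands for $r(y,x)$. The $\mathcal{ELI}$-concepts are built from $\top$ and concept names using $C\sqcap E$ and $\exists r.C$, where $r$ is a role. An $\mathcal{ELHI}$-ontology is a finite set of concept inclusions and role inclusions. In $\mathcal{ELI}$ there are no role inclusions, and in $\mathcal{EL}$ no inverses either. The semantics is the usual one. We admit the empty interpretation, which matters only for Boolean queries on empty data.

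A *GAV mapping* is a rule with a body over $\mathbf S$ and a head $A(x)$, $r(x,y)$, or $r(x,x)$. A finite set $\mathbf M$ of mappings turns $D$ into a database $\mathbf M(D)$ over the set $\mathsf{sch}(\mathbf M)$ of head symbols. It is *connected* if all its bodies are. An *OBDA specification* is a triple $\mathcal S=(\mathcal O,\mathbf M,\mathbf S)$ with $\mathcal O$ an $\mathcal{ELHI}$-ontology.

**Definition 1.** A UCQ $q_t$ over concept and role names is a *realization* of a query $q_s$ in $\mathcal S$ if, for all $D$, its certain answers on $\mathbf M(D)$ under $\mathcal O$ are exactly $q_s(D)$.

1. *Expressibility* asks, given $\mathcal S$ and $q_s$, whether there is a realization.
2. *Ontology existence in $\mathcal L$* asks, given $\mathbf M$, $\mathbf S$, and $q_s$, whether $q_s$ is expressible in $(\mathcal O,\mathbf M,\mathbf S)$ for some $\mathcal L$-ontology $\mathcal O$.

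**Example 2.** Let $\mathbf M$ copy the relations $A$ and $r$, and let $q_s(x)$ ask for an $r$-path from $x$ to an instance of $A$. This query is not expressible under the empty ontology. Under $\{A\sqsubseteq B,\ \exists r.\exists r.B\sqsubseteq B\}$, no concept name realizes it, but $B(x)\vee\exists y\,(r(x,y)\wedge B(y))$ does.

Let $\mathsf{sub}$ consist of $\top$, the concept names in $\mathsf{sch}(\mathbf M)$, and the subconcepts of $\mathcal O$. A *label* is a subset of $\mathsf{sub}$. A *generator* is a subconcept $\exists r.C$ of the right-hand side of an inclusion in $\mathcal O$. If a label $t$ contains this generator, then the corresponding *successor* of $t$ is
$$\{E\in\mathsf{sub}\mid \mathcal O\models C\sqcap\exists r^-.(\sqcap t)\sqsubseteq E\}.$$
The ontology has *finite depth* if there is no infinite sequence of labels in which each is a successor of the previous one. This restricts only the creation of anonymous elements. Recursion as in Example 2 is not affected.

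A *domain concept* is a concept name $\mathsf{Dom}$, not occurring in $\mathcal O$, such that $\mathbf M$ contains $\varphi\to\mathsf{Dom}(x)$ whenever it contains a mapping with body $\varphi$ and head variable $x$. It plays the part of the predicate for constants used by Leclère, Mugnier, and Pérution-Kihli (2025). We call $\mathcal S$ *tame* if

- $\mathbf M$ is connected, and
- $\mathcal O$ has finite depth or $\mathcal S$ has a domain concept.

## 3 Characterizations

We first bring OBDA specifications and views into a common form. The view program $V_{\mathcal S}$ has a unary relation $[C]$ for each $C\in\mathsf{sub}$ and a binary relation for each role name in $\mathcal S$. All are visible. Its rules are the following.

- For a mapping $\varphi\to A(x)$, take $\varphi\to[A](x)$ and $\varphi\to[\top](x)$.
- For a mapping $\varphi\to r(x,y)$, possibly with $x=y$, take $\varphi\to[\top](x)$. For each role $s$ with $\mathcal O\models r\sqsubseteq s$, take $\varphi\to s(x,y)$ and all rules $\varphi\wedge[C](y)\to[\exists s.C](x)$ with $\exists s.C\in\mathsf{sub}$. Do the same with the head read as $r^-(y,x)$.
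- For a non-empty label $t$ and $C\in\mathsf{sub}$ with $\mathcal O\models\sqcap t\sqsubseteq C$, take $\bigwedge_{E\in t}[E](x)\to[C](x)$.

This program can be computed in exponential time and each rule has polynomial size. It is connected if $\mathbf M$ is.

The unary facts of $V_{\mathcal S}(D)$ give each constant a label. We extend $V_{\mathcal S}(D)$ to a possibly infinite structure $U_{\mathcal S}(D)$. Each element receives one child for every generator $\exists r.C$ in its label. The child carries the corresponding successor label and is reached by all roles $s$ with $\mathcal O\models r\sqsubseteq s$. We write elements as pairs $(d,w)$ of a constant and a word of generators, and identify $(d,\varepsilon)$ with $d$ and $[A]$ with $A$.

**Lemma 3.**

1. $U_{\mathcal S}(D)$ is a universal model of $\mathcal O$ and $\mathbf M(D)$. In it, $[C]$ holds exactly at the instances of $C$.
2. If $[C](a)\in V_{\mathcal S}(D)$, then some $\mathcal{ELI}$-concept $E$ over $\mathsf{sch}(\mathbf M)$ holds at $a$ in $\mathbf M(D)$ and satisfies $\mathcal O\models E\sqsubseteq C$. If $\mathcal O$ is in $\mathcal{EL}$, then so is $E$.

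A *setting* $(V,U)$ is either $(V_{\mathcal S},U_{\mathcal S})$, or $(V,V)$ for a view program $V$. Let $W$ be the set of words that can occur in elements $(d,w)$. In the second case, $W=\{\varepsilon\}$. For an ontology of finite depth, we take all words of generators of length below $2^{|\mathsf{sub}|}$. Settings have the following properties.

- **(U1)** A homomorphism $g:D\to D'$ induces a homomorphism $(d,w)\mapsto(g(d),w)$ from $U(D)$ to $U(D')$.
- **(U2)** $V(D)$ is the restriction of $U(D)$ to constants, and $V(D)|_Z$ determines $U(D)|_{Z\times W}$.
- **(U3)** Every homomorphism $V(D)|_Z\to U(D')$ extends to $U(D)|_{Z\times W}$.

The first two hold by construction. For (U3), proceed from parents to children. The image of a parent satisfies the parent's label. It therefore has a witness for each generator in that label, and this witness satisfies the successor label because $U(D')$ is a model of $\mathcal O$.

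We call $q_s$ *expressible in $(V,U)$* if there is a UCQ whose answers on $U(D)$, restricted to tuples over $\mathsf{adom}(V(D))$, are always $q_s(D)$. For $(V,V)$, this means that $q_s$ has a UCQ rewriting. For $(V_{\mathcal S},U_{\mathcal S})$, it is expressibility in $\mathcal S$, by Lemma 3 and since $[C](x)$ can be written as a CQ.

Answer variables can be eliminated. For $q_s$ of arity $\ell$, add fresh unary source relations $\mathsf{Ans}_1,\dots,\mathsf{Ans}_\ell$, whose facts are copied into $V(D)$ and $U(D)$ without any other effect. This *marked* setting still satisfies (U1)–(U3), and we count it as a setting.

**Lemma 4.** A Datalog query $q_s$ is expressible iff $\exists\mathbf x\,(q_s(\mathbf x)\wedge\bigwedge_i\mathsf{Ans}_i(x_i))$ is expressible in the marked setting.

In all proofs, we thus assume that $q_s$ is Boolean. A database $X$ over the visible relations is *sound* if $X\to U(D)$ implies $D\models q_s$ for all $D$. If $X$ is sound and $X\to X'$, then $X'$ is sound. The empty database is not sound.

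**Theorem 5.** A Boolean Datalog query $q_s$ is expressible in $(V,U)$ iff there is a $k$ such that, for every $D\models q_s$, some $V(D)|_Z$ with $|Z|\le k$ is sound. In this case, it is expressed by the union of all sound databases with at most $k$ constants.

*Proof.* "if". The union is finite up to isomorphism. It holds in $U(D)$ whenever $D\models q_s$, and by soundness only then.

"only if". Let $q$ express $q_s$ and have $k$ variables. If $D\models q_s$, then $q$ holds in some $U(D)|_{Z\times W}$ with $|Z|\le k$. By (U3), $V(D)|_Z\to U(D')$ implies $U(D')\models q$, and hence $D'\models q_s$. ∎

**Corollary 6.** If a Datalog query is expressible in $(V,U)$, then it has a UCQ rewriting over $V$. For specifications with a domain concept, the converse also holds.

*Proof.* As $V(D)\subseteq U(D)$, soundness in $(V,U)$ implies soundness in $(V,V)$. For the converse, add $\mathsf{Dom}(x)$ for every variable $x$ of a rewriting. This concept holds in $U_{\mathcal S}(D)$ exactly at the constants. ∎

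## 4 Expressibility in $\mathcal{ELHI}$: Upper Bound for Monadic Datalog

This section establishes our main result.

**Theorem 7.** The following problems are in 2ExpTime:

1. expressibility of MDL queries in tame specifications;
2. existence of a UCQ rewriting of an MDL query over a connected view program.

In the positive case, one can compute a realization or rewriting whose CQs have at most triple exponential size.

For later use, we prove a finer bound. Let $n\ge2$ bound the size of $q_s$ and the size of each single rule of $V$. Put $K=n+|V|+\log|W|$. We assume that every source relation occurs in $q_s$ or in $V$.

**Theorem 8.** If $V$ is connected and $W$ is finite, then expressibility of an MDL query in $(V,U)$ is decidable in time $2^{K^{\mathrm{poly}(n)}}$.

The time bounds of Theorem 7 follow, since there $n$ is polynomial and $K$ at most exponential. For specifications with a domain concept, we use the setting $(V_{\mathcal S},V_{\mathcal S})$ and Corollary 6.

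*Countermodels.* A *countermodel* is a database $J$ over $\mathbf S$ and the non-goal intensional relations of $q_s$ that is closed under the non-goal rules and matches no body of a goal rule. Thus $D\not\models q_s$ iff $D$ is the $\mathbf S$-part of a countermodel. Every restriction $J|_Z$ is again a countermodel. We apply $V$, $U$, and $\mathbf M$ to $J$ by applying them to its $\mathbf S$-part.

A *fragment over* a set $Y$ is a pair $(p,f)$, where $p$ is a subset of a rule body of $q_s$ and $f$ is a partial map from the variables of $p$ to $Y$. A fragment over constants *holds* in $J$ if $f$ extends to a homomorphism $p\to J$.

Let $g$ map $Y$ to constants, which need not occur in $J$. The *type* $\mathsf{tp}_J(g)$ records which elements of $Y$ are identified by $g$, and for which fragments $(p,f)$ over $Y$ the fragment $(p,g\circ f)$ holds in $J$. We write $\mathsf{tp}_J(Z)$ if $g$ is the identity on $Z$, and $\mathsf{tp}_J(d)$ if $g$ maps a fixed singleton to $d$. The fragments with empty $f$ form the *global part* of a type. It depends only on $J$, and there are at most $2^{2^n}$ global parts.

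**Lemma 9.** Let $J_1,J_2$ be countermodels with $\mathsf{adom}(J_i)\subseteq Z_i$, and let $Z=Z_1\cap Z_2$. If $\mathsf{tp}_{J_1}(Z)=\mathsf{tp}_{J_2}(Z)$, then $J=J_1\cup J_2$ is a countermodel and $\mathsf{tp}_J(Z_i)=\mathsf{tp}_{J_i}(Z_i)$ for $i=1,2$.

*Proof.* Let a fragment $(p,f)$ over $Z_1$ hold in $J$ via $h$. Let $p_2$ consist of the atoms whose image is not in $J_1$, and let $f_2$ be the restriction of $h$ to the variables of $p_2$ that it maps into $Z$. Then $(p_2,f_2)$ holds in $J_2$, and hence in $J_1$, say via $h'$.

A variable of $p_2$ that occurs in $p\setminus p_2$ or in the domain of $f$ is mapped by $h$ into $Z$, so $h$ and $h'$ agree on it. Using $h'$ on the variables of $p_2$ and $h$ elsewhere shows that $(p,f)$ holds in $J_1$. The same argument applies to $Z_2$, so types are preserved.

Applying this to a whole rule body with its head variable fixed shows that $J$ is closed under the rule. Applying it to goal bodies shows that none matches $J$. ∎

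After renaming constants, we can therefore *glue* two countermodels along tuples of the same type, and no type changes. In particular, a disjoint union of countermodels with the same global part is a countermodel. Gluing also lets us compute what countermodels look like locally.

**Lemma 10.** For a finite set $Z$, the set of all pairs $(\mathsf{tp}_J(Z),V(J)|_Z)$, with $J$ a countermodel, is computable in time $2^{(K+|Z|)^{\mathrm{poly}(n)}}$.

*Tree instances.* Let $m=n^2$. We use the nodes of the tree $\{1,\dots,m\}^*$ as constants. Let $\Delta$ be the set of nodes of length at most $n$, and $\Delta^-$ the set of those of length less than $n$. A *window* is a database $\omega$ with constants from $\Delta$, over $\mathbf S$ and the non-goal intensional relations of $q_s$ and $V$, such that:

1. the constants of each $\mathbf S$-fact are among one node and its children;
2. $\omega$ is closed under the rules of $V$;
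3. each fact $P(\varepsilon)\in\omega$ with $P$ intensional in $q_s$ is derivable by $q_s$ from the $\mathbf S$-facts of $\omega$ and its intensional facts about other constants.

A window is *initial* if it matches a goal body. For a database $I$ on the tree, let $I[v]$ be $I|_{v\Delta}$ with the prefix $v$ removed from all constants. A (finite) database $I$ is a *tree instance* if each of its facts lies in some $v\Delta$, all $I[v]$ are windows, and $I[\varepsilon]$ is initial.

**Lemma 11.**

1. If $D$ is the $\mathbf S$-part of a tree instance $I$, then $D\models q_s$ and $V(D)\subseteq I$.
2. If $D\models q_s$, then there is a tree instance whose visible part maps homomorphically to $V(D)$.

*Proof.* For Point 1, Condition 3 and induction from the deepest nodes upwards show that all intensional facts of $q_s$ in $I$ are derivable from $D$. Hence $D\models q_s$.

Assign to each $\mathbf S$-fact a node as in Condition 1. Facts that share a constant get equal or adjacent nodes. A body of $V$ is connected, has at most $n$ atoms, and has only unary intensional atoms. So each of its matches in $I$ lies in one set $v\Delta$. By Condition 2, $I$ is closed under $V$, and thus contains $V(D)$.

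For Point 2, let the *rank* of an intensional fact of $q_s$ be the first round in which it is derived from $D$. Let $b$ bound all ranks. We build $I$ together with a map $h$ from its constants to those of $D$. Start by copying the $\mathbf S$-atoms of a matched goal body, using one child of the root per variable.

At each node $v$ so created, add $P(v)$ for all $P$ such that $P(h(v))$ has rank at most $b+1-|v|$. For each such $P$, choose a rule application that derives $P(h(v))$ from premises of smaller rank. Copy its $\mathbf S$-atoms, using $v$ for the head variable and a new child of $v$ for every other variable. Extend $h$ accordingly and treat the new children in the same way.

This needs at most $m$ children per node and stops at depth $b+1$. All intensional premises of the copied applications are present, so Condition 3 holds by induction on ranks. Finally, close under $V$. As above, each new fact lies in some $v\Delta$. Since $h$ preserves the $\mathbf S$-facts, it preserves the facts derived by $V$. ∎

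*Refutations.* A *mosaic* is a triple $(\omega,\tau,\alpha)$ of a window, a type over $\Delta$, and a map $\alpha:\Delta\to W$ that has a *witness*. A witness is a countermodel $J$ with a map $g$ from $\Delta$ to constants such that $\tau=\mathsf{tp}_J(g)$ and
$$u\mapsto(g(u),\alpha(u))$$
is a homomorphism from the visible part of $\omega$ to $U(J)$. By (U2) and Lemma 10 with $|Z|=|\Delta|$, all mosaics can be listed in time $2^{K^{\mathrm{poly}(n)}}$.

A mosaic $\mu'$ is an *$i$-successor* of $\mu$ if the bijection $u\mapsto iu$ carries the three components of $\mu'$, restricted to $\Delta^-$, onto those of $\mu$, restricted to $i\Delta^-$.

Let $I$ be a tree instance, $Y$ a finite non-empty connected set of nodes, and $\beta$ a global part. A *$\beta$-refutation* of $Y$ assigns to each $v\in Y$ a mosaic with window $I[v]$ and global part $\beta$. Whenever $v,vi\in Y$, the mosaic of $vi$ must be an $i$-successor of that of $v$. Let $X_Y$ be the set of visible facts of $I$ that lie in $v\Delta$ for some $v\in Y$.

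**Lemma 12.** $Y$ has a $\beta$-refutation iff $X_Y\to U(J)$ for some countermodel $J$ with global part $\beta$.

*Proof.* "if". Extend the homomorphism arbitrarily to all nodes and read off a mosaic from its restriction to each $v\Delta$.

"only if". Process $Y$ from the top down. We maintain a countermodel $J$ and a map $g$ on the union of the sets $v\Delta$ treated so far, such that $J$ and $u\mapsto g(vu)$ witness the mosaic of each treated $v$.

When $vi$ is added, $vi\Delta$ meets the earlier sets exactly in $vi\Delta^-$. On this overlap, a witness for the mosaic of $vi$ has the same type as $g$, equalities included. Glue it to $J$ along the overlap. Lemma 9 and (U1) preserve the invariant. The maps $\alpha$ also agree on overlaps, so we end with a homomorphism $X_Y\to U(J)$. ∎

The *cone* of height $k$ at $v$ is $\{vu\mid |u|\le k\}$. We say that $\beta$ *survives to height $k$* if there is a tree instance in which every cone of height $k$ has a $\beta$-refutation. The refutations of different cones need not agree.

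**Lemma 13.**

1. If some $\beta$ survives to every height, then $q_s$ is not expressible.
2. If no $\beta$ survives to height $k$, then the condition of Theorem 5 holds with the bound $2^{2^n}m^{k+n+1}$.

*Proof.* For Point 1, suppose that $q_s$ is expressible. The sound sets given by Theorem 5 have at most $k$ facts, for some $k$. Take a tree instance $I$ in which all cones of height $k|\Delta|$ have $\beta$-refutations. By Lemma 11, $I$ contains a sound set $X$ of at most $k$ facts.

Choose for each fact of $X$ a set $v\Delta$ in which it lies. Let $Y_1,\dots,Y_\ell$ be the connected components of the union of these sets. They split $X$ into parts $X_j\subseteq X_{Y_j}$ with pairwise disjoint sets of constants. Each $Y_j$ has at most $k|\Delta|$ nodes, so it lies in a cone of that height and has a $\beta$-refutation. By Lemma 12, $X_j\to U(J_j)$ for a countermodel $J_j$ with global part $\beta$. The disjoint union $J$ of the $J_j$ is a countermodel with $X\to U(J)$. This contradicts soundness.

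For Point 2, let $D\models q_s$ and take the tree instance from Lemma 11. For each $\beta$, choose a cone $Y_\beta$ of height $k$ that has no $\beta$-refutation. By Lemma 12, $\bigcup_\beta X_{Y_\beta}$ is sound. It has at most $2^{2^n}m^{k+n+1}$ constants and maps homomorphically to $V(D)$. Take for $Z$ the image of its constants. ∎

*Two countermodels at a time.* It remains to decide whether a given $\beta$ survives to every height. A *position* is a pair $(\mu,\mu')$ of mosaics with the same window and with global part $\beta$. We think of $\mu$ as belonging to an older refutation and of $\mu'$ as belonging to a newer one. Successors of positions are defined componentwise. Let $N\ge1$ bound the number of positions, for all $\beta$.

A position is *blank* if its window is empty. A blank position has a blank $i$-successor for each $i$: shift the maps $g$ and $\alpha$ of both witnesses and extend them arbitrarily. For a set $\Gamma$ of positions, define:

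- $\mathsf{Pre}(\Gamma)$, the set of positions that are blank or have, for every $i$, an $i$-successor in $\Gamma$;
- $\mathsf{Attr}(\Gamma)$, the least $\Gamma'\supseteq\Gamma$ with $\mathsf{Pre}(\Gamma')\subseteq\Gamma'$;
- $\mathsf{Sw}(\Gamma)$, the set of positions $(\mu,\mu')$ such that $(\mu',\mu'')\in\Gamma$ for some $\mu''$.

The last operation describes a *switch*, in which the older refutation is dropped and a new one begins. The monotone operator
$$\Phi_k(\Gamma)=\mathsf{Pre}^k(\mathsf{Attr}(\mathsf{Sw}(\Gamma)))$$
requires at least $k$ steps before a switch. Since $\mathsf{Pre}$ maps $\mathsf{Attr}(\mathsf{Sw}(\Gamma))$ into itself, the sets $\Phi_k(\Gamma)$ decrease with $k$. They stabilize within $N$ steps, so
$$\Phi_k=\Phi_N\quad\text{for all }k\ge N.\tag{$*$}$$
Let $\Gamma^*$ be the least fixpoint of $\Phi_N$.

**Lemma 14.** The following are equivalent:

1. $\beta$ survives to height $2N$;
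2. $\Gamma^*$ contains a position with an initial window;
3. $\beta$ survives to every height.

*Proof.* "3 ⇒ 1" is trivial.

"1 ⇒ 2". Take a witnessing tree instance. For each node $u$ whose length is a multiple of $N$, fix a refutation $\rho_u$ of the cone of height $2N$ at $u$. Let $\hat u$ be the ancestor $N$ levels above $u$, with $\hat\varepsilon=\varepsilon$. For $v$ in the cone of height $N$ at $u$, define the position
$$\pi_u(v)=(\rho_{\hat u}(v),\rho_u(v)).$$
We show $\pi_u(u)\in\Gamma^*$ by induction towards the root. For all sufficiently long $u$, this position is blank and hence in $\Gamma^*$.

For the step, let $v$ be $N$ levels below $u$. By induction, $\pi_v(v)=(\rho_u(v),\rho_v(v))\in\Gamma^*$, so $\pi_u(v)\in\mathsf{Sw}(\Gamma^*)$. As this holds for all such $v$,
$$\pi_u(u)\in\mathsf{Pre}^N(\mathsf{Sw}(\Gamma^*))\subseteq\Gamma^*.$$
The window of $\pi_\varepsilon(\varepsilon)$ is initial.

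"2 ⇒ 3". Let $k\ge N$. By $(*)$, $\Gamma^*$ is the union of the sets $\Gamma_0=\emptyset$ and $\Gamma_{j+1}=\Phi_k(\Gamma_j)$. Unfolding the definitions, each position in $\Gamma_{j+1}$ is the root of a finite tree of positions with two properties:

- each inner node has $m$ children, of which the $i$th carries an $i$-successor;
- each leaf is blank, or has depth at least $k$ and belongs to $\mathsf{Sw}(\Gamma_j)$.

Continue each blank leaf forever by blank successors, and call the result a *region*.

Start a region at $\varepsilon$ with the position from Point 2. At each of its remaining leaves, carrying $(\mu,\mu')\in\mathsf{Sw}(\Gamma_j)$, start a new region at the same node with a position $(\mu',\mu'')\in\Gamma_j$. Repeat this in the new regions. Since $j$ decreases, only finitely many regions are created. Every node $v$ receives a window $\omega_v$, and only finitely many of these are non-empty.

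Let $I$ be the union of the windows $\omega_v$, each shifted by $v$. For any fact, the nodes $v$ such that the fact lies in $v\Delta$ form a path, and consecutive windows on this path agree about the fact. Hence $I[v]=\omega_v$, and $I$ is a tree instance.

Consider the cone of height $k$ at $v$, and let $R$ be the region that contains $v$ as a non-leaf. Every region contains the full cone of height $k$ at its root. The cone at $v$ is therefore covered by $R$ and the regions started at leaves of $R$. Use second components in $R$ and first components in these other regions. They agree at the shared nodes, by the definition of a switch. This gives a $\beta$-refutation of the cone. ∎

*Proof of Theorems 7 and 8.* By Lemmas 13 and 14, $q_s$ is expressible iff for no $\beta$ the set $\Gamma^*$ contains a position with an initial window. Given the mosaics, each $\Gamma^*$ is computed in time polynomial in their total size. This proves Theorem 8.

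In the positive case, Lemma 13 applies with $k=2N$, and Theorem 5 gives the size bound. The realization is computable because Lemma 10 and (U2) allow us to test soundness. ∎

## 5 Expressibility in $\mathcal{ELHI}$: Beyond Monadic Datalog

Let MSO quantify over sets of constants and over sets of facts. Call a Datalog query *MSO-definable* if it is given together with an equivalent MSO formula. Such a formula can be computed for frontier-guarded Datalog and for unions of conjunctive two-way regular path queries.

**Theorem 15.** For MSO-definable Datalog queries, expressibility in tame specifications is decidable. So is the existence of a UCQ rewriting over a connected view program.

We use two published results.

- Containment of a Datalog query in an MSO query is decidable (Courcelle 1991).
- Given MSO formulas $\chi$ and $\psi(Z)$, it is decidable whether there is a $k$ such that every finite tree satisfying $\chi$ has a set $Z$ with $|Z|\le k$ and $\psi(Z)$ (Colcombet and Löding 2010). By the usual encoding, this extends to databases of any given treewidth.

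For standard facts on MSO types and transductions, see Courcelle and Engelfriet (2012).

*Proof.* Let $(V,U)$ be the setting used for Theorem 7. Let $V_1$ be the view program whose visible relations are copies of all source relations and all unary intensional relations of $V$. If $q_s$ is expressible, then it has a UCQ rewriting over $V$ by Corollary 6. Unfolding its non-unary atoms gives one over $V_1$.

It suffices to decide whether $q_s$ has a UCQ rewriting over $V_1$. If not, we reject. If so, then $q_s$ is equivalent to an MDL query. We find one by enumeration and containment tests, and apply Theorem 8.

Let $w$ bound the number of variables in the rules of $q_s$ and $V$. Every database that satisfies $q_s$ receives a homomorphism from one of treewidth at most $w$ that does so. Thus the condition of Theorem 5 need only be checked on databases of treewidth at most $w$. By the second result above, it remains to express in MSO that $X=V_1(D)|_Z$ is sound in $(V_1,V_1)$.

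Let $\rho$ be the quantifier rank of the formula for $q_s$. For each unary intensional $P$, consider the pointed databases $(F,f)$ of treewidth at most $w$ from which $V$ derives $P(f)$. Compute a finite set $\mathcal F_P$ that contains one of them for each MSO type of rank $\rho$ that occurs among them. A *completion* of $X$ is obtained from $D|_Z$ by attaching at $a$, for each such $P$ with $P(a)\in X$, a fresh copy of a member of $\mathcal F_P$.

We claim that $X$ is sound iff all its completions satisfy $q_s$. Each completion $D'$ has $X\subseteq V_1(D')$, which gives one direction. Conversely, let $h:X\to V_1(D')$. For each $P(a)\in X$, unravel a derivation of $P(h(a))$ into a pointed database of treewidth at most $w$ and attach it to $D|_Z$ at $a$. The result maps homomorphically to $D'$. It has the same type of rank $\rho$ as some completion, because gluing at a point respects MSO types. If all completions satisfy $q_s$, then so does $D'$.

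Completions are produced by an MSO transduction from $D$, $Z$, and finitely many sets that record the choices made. The relations $P$ are MSO-definable. Backward translation, followed by universal quantification over the choices, gives the required formula $\psi(Z)$. ∎

## 6 Ontology Existence: Upper Bound

We now let the ontology vary. No restriction is placed on its size, vocabulary, or depth.

**Theorem 16.** Let $\mathcal L\in\{\mathcal{EL},\mathcal{ELI},\mathcal{ELHI}\}$. Given an MDL query $q_s$ and connected mappings $\mathbf M$, one can compute in double exponential time an $\mathcal L$-ontology $\mathcal O^*$ without generators such that $q_s$ is expressible under $\mathcal O^*$ if it is expressible under any $\mathcal L$-ontology. For such inputs, ontology existence in $\mathcal L$ is in 3ExpTime.

The ontology derives which types a constant cannot have in a countermodel, in the manner of arc consistency. Let $\tau$ range over the types $\mathsf{tp}_J(d)$ with $J$ a countermodel. Let $r$ range over the role names in $\mathsf{sch}(\mathbf M)$ and, unless $\mathcal L=\mathcal{EL}$, their inverses. Put
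$$r(\tau)=\{\mathsf{tp}_J(d')\mid J\text{ a countermodel},\ r(d,d')\in\mathbf M(J),\ \mathsf{tp}_J(d)=\tau\}.$$
Using fresh concept names $\mathsf{Not}_\tau$, the ontology $\mathcal O^*$ consists of:

- $A\sqsubseteq\mathsf{Not}_\tau$ for $A\in\mathsf{sch}(\mathbf M)$, if no countermodel $J$ has a constant $d$ of type $\tau$ with $A(d)\in\mathbf M(J)$;
- $\exists r.(\sqcap_{\tau'\in r(\tau)}\mathsf{Not}_{\tau'})\sqsubseteq\mathsf{Not}_\tau$ for all $r$ and $\tau$, where the empty conjunction is $\top$.

It is computable in double exponential time by Lemma 10, with $V=\mathbf M$ and $|Z|=2$.

**Lemma 17.**

1. If $d$ has type $\tau$ in a countermodel $J$, then $\mathcal O^*,\mathbf M(J)\not\models\mathsf{Not}_\tau(d)$.
2. Let the $\mathcal L$-concept $E$ over $\mathsf{sch}(\mathbf M)$ hold at $a$ in $\mathbf M(D)$, and let $\mathcal O^*,\mathbf M(D)\not\models\mathsf{Not}_\tau(a)$. Then there are a countermodel $J$ and a constant of type $\tau$ in $J$ at which $E$ holds in $\mathbf M(J)$. Here $\top$ holds at every constant.

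*Proof.* For Point 1, interpret each $\mathsf{Not}_\tau$ in $\mathbf M(J)$ as the set of constants whose type is not $\tau$. This gives a model of $\mathcal O^*$.

Point 2 is proved by induction on $E$. The case $\top$ is trivial. If $E=A$, then $A\sqsubseteq\mathsf{Not}_\tau$ is not in $\mathcal O^*$, which gives $J$. For a conjunction, glue the two countermodels at their constants of type $\tau$.

If $E=\exists r.E'$, take an $r$-successor $a'$ of $a$ that satisfies $E'$. For some $\tau'\in r(\tau)$, the fact $\mathsf{Not}_{\tau'}(a')$ is not entailed. Take $J,d,d'$ witnessing $\tau'\in r(\tau)$, and glue at $d'$ the countermodel obtained for $E'$ and $\tau'$. ∎

*Proof of Theorem 16.* Let $q_s$ be expressible under an $\mathcal L$-ontology $\mathcal O$, with bound $k$ in Theorem 5. Let $V$ and $V^*$ be the marked view programs for $\mathcal O$ and $\mathcal O^*$. As $\mathcal O^*$ has no generators, its setting is $(V^*,V^*)$. Given $D\models q_s$, choose $Z$ with $|Z|\le k$ such that $X=V(D)|_Z$ is sound for $\mathcal O$. We show that $V^*(D)|_Z$, which has the same constants, is sound for $\mathcal O^*$.

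Suppose that $h:V^*(D)|_Z\to V^*(J)$ for a countermodel $J$. Consider a fact $[C](a)\in X$. Take $E$ from Lemma 3, and let $\tau=\mathsf{tp}_J(h(a))$. By Point 1 of Lemma 17, and since $h$ is a homomorphism, $\mathcal O^*$ and $\mathbf M(D)$ do not entail $\mathsf{Not}_\tau(a)$. By Point 2, we can glue a countermodel to $J$ at $h(a)$ that makes $E$ true there.

Gluing does not change types, so we can do this for all such facts. In the resulting countermodel $J'$, all facts $[C](h(a))$ are derived by $V$. Moreover, $h$ preserves the marks and the role facts of $\mathbf M(D)|_Z$, from which the role facts of $X$ follow. Hence $X\to V(J')$, contradicting soundness of $X$. By Theorem 5, $q_s$ is expressible under $\mathcal O^*$.

For the time bound, read $\mathcal O^*$ directly as a Datalog program. Split its conjunctions using invisible unary relations, unfold the role atoms in bodies by $\mathbf M$, and add $\mathbf M$ itself. This gives a connected view program that computes the universal model. It has double exponential size and rules of polynomial size. Theorem 8 yields triple exponential time. ∎

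The theorem extends to finite sets of source queries that are to be supported by one ontology. It suffices to take the union of their canonical ontologies, with disjoint fresh names.

## 7 Expressibility and Ontology Existence in $\mathcal{EL}$: Lower Bounds

We first show that the time bound of Theorem 7 is tight.

**Theorem 18.** Both problems in Theorem 7 and the ontology existence problems in Theorem 16 are 2ExpTime-hard.

*Proof.* Containment of a Boolean MDL query $q_1$ in a Boolean CQ $q_2$ is 2ExpTime-hard (Benedikt, Bourhis, and Senellart 2012), also without constants (Bienvenu et al. 2016). Put
$$q_s=q_2\vee(q_1\wedge\exists x\,H(x))$$
with $H$ fresh. For each connected component $p_i$ of $q_2$, take a mapping $p_i\to A_i(x)$, where $x$ is any variable of $p_i$.

If $q_1\subseteq q_2$, then $\bigwedge_i\exists x\,A_i(x)$ realizes $q_s$ under the empty ontology. Otherwise, take a database without $H$-facts that satisfies $q_1$ but not $q_2$. Adding an $H$-fact changes the value of $q_s$, but not the image under $\mathbf M$. So $q_s$ is not expressible under any ontology. For views, take $V=\mathbf M$. ∎

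Next we show that both halves of tameness are needed. In the first reduction, anonymous elements imitate the source data for as long as a counter machine runs.

**Theorem 19.** There are a fixed MDL query $q_s$ and fixed connected mappings $\mathbf M$ for which it is undecidable whether $q_s$ is expressible under a given $\mathcal{EL}$-ontology.

*Proof.* Let $\Sigma=\{(\mathsf{Zero},+),(\mathsf{Pos},+),(\mathsf{Pos},-)\}^2$. A letter tests each of two counters and then changes it by one. A *machine* is a finite automaton over $\Sigma$ with initial state $p_0$. A *run* is a word that labels a path from $p_0$ and whose tests are correct when both counters start at zero.

It is undecidable whether a machine has runs of every length. Indeed, we can simulate a deterministic two-counter machine by doubling its counter values and using two steps per instruction. Each counter is changed by $++$, $--$, or $+-$.

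The source schema has unary relations $\mathsf{Start}$, $\mathsf{End}$, $\mathsf{Trig}$ and binary relations $a$, $b$, and $\sigma$ for $\sigma\in\Sigma$. The Boolean query $q_s$ asks for a path from $\mathsf{Start}$ to $\mathsf{End}$ with a label in $(ab\Sigma)^*$.

For a word $u$, write $u(x,y)$ for a path from $x$ to $y$ with label $u$. The mappings copy the three unary relations. They further include, for each $\sigma$ with tests $T_1,T_2\in\{\mathsf{Zero},\mathsf{Pos}\}$:
$$\begin{array}{ll}
\mathsf{Start}(x)\wedge a(x,y)\to c(x,y), & \mathsf{Start}(x)\wedge ab(x,y)\to c(x,y),\\
b\sigma(x,y)\to T_1(x), & \sigma(x,y)\to T_2(x),\\
b\sigma a(x,y)\to r_1(x,y), & \sigma ab(x,y)\to r_2(x,y),\\
ab\sigma(x,y)\to e_\sigma(x,y). &
\end{array}$$
Here $r_j$ is $r$ if $\sigma$ increments counter $j$, and $r^-$ otherwise. For a given machine, $\mathcal O$ contains the following inclusions, for all letters $\sigma$, states $p$, and transitions $(p,\sigma,p')$:
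$$\mathsf{End}\sqsubseteq R,\qquad \exists e_\sigma.R\sqsubseteq R,\qquad Q_p\sqsubseteq R,\qquad Q_p\sqsubseteq\exists e_\sigma.Q_{p'},$$
$$\mathsf{Trig}\sqsubseteq\exists s.(\mathsf{Start}\sqcap Q_{p_0}\sqcap\exists c.(\mathsf{Zero}\sqcap L)),\qquad L\sqsubseteq\exists r.(\mathsf{Pos}\sqcap L).$$

A universal model consists of $\mathbf M(D)$, the derived $R$-facts, and an $s$-edge from each $\mathsf{Trig}$-constant to a copy of a tree $\mathcal T$. Only the root of $\mathcal T$ satisfies $\mathsf{Start}$, and no element of $\mathcal T$ satisfies $\mathsf{End}$. The $e_\sigma$-edges of $\mathcal T$ unfold the automaton, with $R$ true along them. The $c$-successor of the root begins an infinite $r$-chain labelled $\mathsf{Zero},\mathsf{Pos},\mathsf{Pos},\dots$. Also, $D\models q_s$ iff some *constant* satisfies $\mathsf{Start}\sqcap R$.

For $w=\sigma_0\cdots\sigma_{\ell-1}$, let $D_w$ consist of $\mathsf{Start}(x_0)$, $\mathsf{End}(x_\ell)$, and the facts $a(x_i,y_i)$, $b(y_i,z_i)$, $\sigma_i(z_i,x_{i+1})$ for $i<\ell$. Its universal model $B_w$ is finite. It consists of three paths that leave $x_0$, through the $x_i$, the $y_i$, and the $z_i$. Let $B_w^k$ be its restriction to indices at most $k$.

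A homomorphism to $\mathcal T$ must send $x_0$ to the root, and $y_i$ and $z_i$ to the chain elements numbered by the two counter values after $i$ steps. We obtain:

- (a) if $B_w^k\to\mathcal T$, then $\ell>k$ and the first $k$ letters of $w$ form a run;
- (b) if $w$ is a run, then $B_w$ without the fact $\mathsf{End}(x_\ell)$ maps to $\mathcal T$.

Assume that there is no run of length $k$. There are finitely many databases $B_w^k$, so their union is a UCQ $q_t$. If $D\models q_s$, then some $D_w$ maps to $D$, and $q_t$ is entailed. Conversely, each $B_w^k$ is connected and has no $s$-edge. By (a), a match in the universal model thus uses only constants. The image of $x_0$ satisfies $\mathsf{Start}\sqcap R$, so $D\models q_s$. Hence $q_t$ is a realization.

Now assume that there are runs of every length, and let $q_t$ be a realization with $k$ variables. Take a run $w$ of length $\ell>k$. Some CQ of $q_t$ maps to $B_w$, and no connected component of this CQ reaches both $x_0$ and $x_\ell$. Obtain $D'$ from $D_w$ by replacing $\mathsf{Start}(x_0)$ with $\mathsf{Trig}(x_0)$. Components that avoid $x_0$ keep their match in the universal model for $D'$. The others map to its copy of $\mathcal T$, by (b). So $q_t$ is entailed although $D'\not\models q_s$, a contradiction. ∎

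The second reduction uses a grid in the style of Benedikt et al. (2020).

**Theorem 20.** For MDL queries and unrestricted GAV mappings, expressibility is undecidable under the fixed ontology $\{\exists e.R\sqsubseteq R\}$. For such queries and mappings, ontology existence is undecidable in $\mathcal{EL}$, $\mathcal{ELI}$, and $\mathcal{ELHI}$.

*Proof.* We reduce from the undecidable problem of tiling $\mathbb N^2$ with a given tile $\theta_0$ at the origin. Add a blank tile $\square$ that is compatible, in both directions, exactly with itself. The source schema has unary relations $\mathsf{Start}$, $\mathsf{End}$, $\mathsf{Flag}$, a binary relation $e$, and a binary relation for each tile. The *errors* are the following CQs:

- $\theta(x,y)\wedge\theta'(x',y)\wedge e(x,x')$ for horizontally incompatible $\theta,\theta'$;
- $\theta(x,y)\wedge\theta'(x,y')\wedge e(y,y')$ for vertically incompatible $\theta,\theta'$;
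- $\mathsf{Start}(x)\wedge\theta(x,x)$ for $\theta\ne\theta_0$;
- $\mathsf{End}(x)\wedge\theta(x,x)$ for $\theta\ne\square$.

The query $q_s$ holds if there is an error, or if there are both a $\mathsf{Flag}$-fact and a non-empty $e$-path from $\mathsf{Start}$ to $\mathsf{End}$. The mappings copy $\mathsf{Start}$, $\mathsf{End}$, and $e$, and send each error to $\mathsf{Err}(x)$. They also include
$$e(x,y)\wedge\mathsf{End}(y)\to R(x),\qquad\theta(x,y)\to g(x,y),$$
$$\mathsf{Flag}(z)\wedge e_1(x,x')\wedge e_2(y,y')\to g(x,y),$$
for all tiles $\theta$ and all $e_1,e_2\in\{e,e^-\}$.

Assume that there is no tiling. Then, for some $k\ge1$, there is none of $\{0,\dots,k\}^2$ with $\theta_0$ at the origin. Put
$$G_j=\mathsf{Start}(x_0)\wedge R(x_0)\wedge\bigwedge_{i<j}e(x_i,x_{i+1})\wedge\bigwedge_{i,i'\le j}g(x_i,x_{i'}).$$
Let $q_t$ be the union of the Boolean CQs $\mathsf{Err}(x)$, $G_k$, and $G_j\wedge\mathsf{End}(x_j)$ for $1\le j<k$. Under the fixed ontology, it is entailed whenever $q_s$ holds.

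Conversely, let $q_t$ be entailed on an error-free $D$. If $D$ has a flag, then $\mathsf{Start}(x_0)\wedge R(x_0)$ gives $D\models q_s$. Otherwise, all matched $g$-facts come from tiles. They give a tiling of $\{0,\dots,j\}^2$ with $\theta_0$ at the origin, and hence without blanks. This contradicts both $j=k$ and $\mathsf{End}(x_j)$. So $q_t$ is a realization.

Now let $f$ be a tiling of $\mathbb N^2$. Suppose that $q_s$ is expressible under some $\mathcal{ELHI}$-ontology, with bound $k$ in Theorem 5. Let $D$ be an $e$-path $d_0,\dots,d_\ell$ with $\ell>k$, together with $\mathsf{Start}(d_0)$, $\mathsf{End}(d_\ell)$, and $\mathsf{Flag}(d_0)$. Choose a sound $X=V(D)|_Z$ with $Z\subseteq\mathsf{adom}(D)$ and $|Z|\le k$, and choose $d_j\notin Z$.

We build a database $D'$ without flags. It contains the $e$-facts of $D|_Z$. On each pair $d_i,d_{i'}\in Z$, it has the tile $f(i,i')$ if $i,i'<j$, and $\square$ otherwise. For each $[C](d)\in X$, take the concept $E$ from Lemma 3 and attach it at $d$ as a tree with fresh constants. In these trees, replace $g$ by $\square$, and replace $R(u)$ by $e(u,u')$ and $\mathsf{End}(u')$ with $u'$ fresh. The name $\mathsf{Err}$ does not occur in them, since it is empty in $\mathbf M(D)$. By construction, $X\subseteq V(D')$.

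We claim that $D'$ has no error. As $e$ has no loops, a match of an error of the first two kinds is a closed walk through three distinct facts. Every binary fact with a fresh constant is a bridge, so the match lies in $Z$. No $e$-fact on $Z$ crosses the gap at $d_j$. The two tiles are therefore both blank, or they are neighbours in $f$.

An error of the last two kinds needs a loop, so it also lies in $Z$. There, $\mathsf{Start}$ can hold only at $d_0$, whose loop carries $\theta_0$. Likewise, $\mathsf{End}$ can hold only at $d_\ell$, whose loop is blank. Hence $D'\not\models q_s$, contradicting soundness of $X$. ∎

The fixed ontology has no generators. The same reduction therefore shows that the existence of UCQ rewritings of MDL queries is undecidable over view programs that need not be connected.

## 8 Conclusion

For connected mappings and tame specifications, deciding whether an ontology supplies the recursion that an MDL query needs has the same complexity as MDL boundedness. For connected mappings, one can also decide whether any $\mathcal{ELHI}$-ontology does so. The second result needs no assumption on depth, although the problem for a given ontology is then undecidable.

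The exact complexity of ontology existence remains open between 2ExpTime and 3ExpTime. Our proofs also leave open the case of transitive roles and role chains, where derived facts are no longer local, and that of non-Horn ontologies, which lack universal models. Finally, the canonical ontology is large and its concept names have no meaning in the application domain. It would be useful to find small ontologies over a prescribed vocabulary.

## Appendix

### Proof of Lemma 3

Each label $t$ in $U_{\mathcal S}(D)$ contains every $C\in\mathsf{sub}$ with $\mathcal O\models\sqcap t\sqsubseteq C$. We first show by induction that a concept from $\mathsf{sub}$ that holds at an element belongs to its label. The only non-trivial case is $\exists s.E$, where $E$ is in the label of an $s$-neighbour.

- If both elements are constants, then a rule of $V_{\mathcal S}$ applies.
- If the neighbour is the parent, then the definition of successor labels applies.
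- If the neighbour is the child created for $\exists r.C\in t$, then $\mathcal O$ entails $r\sqsubseteq s$ and $C\sqcap\exists r^-.(\sqcap t)\sqsubseteq E$. Hence it entails $\sqcap t\sqsubseteq\exists s.E$.

A second induction shows that a subconcept of a right-hand side holds wherever it is in the label, because each generator has a child as its witness. Together, these facts show that all concept inclusions hold. The role inclusions and the facts of $\mathbf M(D)$ hold by construction.

The rules of $V_{\mathcal S}$ derive only entailed facts, so each constant satisfies its label. By the definition of successors, the same then holds for all other elements. The top-down argument given for (U3) maps $U_{\mathcal S}(D)$ into any model. This proves Point 1.

For Point 2, follow a derivation of $[C](a)$. Use $A$ or $\top$ for the rules without intensional premises. Use a conjunction for the rules associated with labels. Use $\exists r.E'$ for a rule that comes from a mapping with head $r(x,y)$, where $E'$ is the concept found for its premise. In $\mathcal{EL}$, this $r$ is always a role name. ∎

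### Proof of Lemma 4

Let $q$ express $q_s$. We may assume that each answer variable occurs in a relational atom, by taking a union over all ways of occurring in a fact. Then $\exists\mathbf x\,(q(\mathbf x)\wedge\bigwedge_i\mathsf{Ans}_i(x_i))$ expresses the Boolean query.

Conversely, let $q'$ express the Boolean query. Obtain $q(\mathbf x)$ by replacing each atom $\mathsf{Ans}_i(y)$ with $y=x_i$, where $\mathbf x$ is fresh. For a tuple $\mathbf a$ of constants, put $D_{\mathbf a}=D\cup\{\mathsf{Ans}_i(a_i)\mid i\le\ell\}$. Then $\mathbf a\in q_s(D)$ iff $U(D_{\mathbf a})\models q'$.

If $\mathbf a$ is over $\mathsf{adom}(V(D))$, the latter holds iff $\mathbf a\in q(U(D))$. If some $a_i$ is not in $\mathsf{adom}(V(D))$, replace it throughout $\mathbf a$ by a fresh constant. This leaves $U(D_{\mathbf a})$ unchanged up to isomorphism. The new tuple is not in $q_s(D)$, so neither is $\mathbf a$. ∎

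### Proof of Lemma 10

Let $H$ be the set of pairs $(P,\mathsf{tp}_J(d))$ such that $J$ is a countermodel from which $V$ derives the unary fact $P(d)$. Let $H'\subseteq H$, and let $J_0$ be a countermodel with constants from a finite set $Z_0$. Define $F(H',J_0,Z_0)$ as the set of intensional facts obtained by running $V$ on $J_0$ together with all $P(d)$ such that $d\in Z_0$ and $(P,\mathsf{tp}_{J_0}(d))\in H'$. We make two observations.

(a) There is a countermodel $J$ with $\mathsf{tp}_J(Z_0)=\mathsf{tp}_{J_0}(Z_0)$ from which $V$ derives all of $F(H',J_0,Z_0)$. To obtain it, glue at $d$ a witness for each assumed fact $P(d)$, using Lemma 9.

(b) Let $J$ be a countermodel and $F$ a set of facts over $Z$ that $V$ derives from $J$. For each fact in $F$, choose a rule application that derives it in the earliest possible round. Extend $Z$ to $Z'$ by the constants of these applications. Extend $Z'$ to $Z_0$ by the image of one match for each fragment over $Z'$ that holds in $J$. Then $J_0=J|_{Z_0}$ is a countermodel with the same type on $Z'$, and
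$$|Z_0|\le(K+|Z|)^{\mathrm{poly}(n)}.$$
If $H'$ contains $(P,\mathsf{tp}_J(d))$ for all intensional premises $P(d)$ of the chosen applications, then $F\subseteq F(H',J_0,Z_0)$.

Call $(J_0,Z_0)$ *small* if it meets the size bound in (b). All small pairs can be enumerated, up to renaming of constants outside $Z$, within the claimed time.

Start with $H'=\emptyset$. As long as something changes, add $(P,\mathsf{tp}_{J_0}(d))$ for all small pairs and all $P(d)\in F(H',J_0,Z_0)$. By (a), we stay within $H$. By (b), applied to single facts, and by induction on rounds, we reach all of $H$.

Finally, (a) and (b) show that the small pairs with $Z\subseteq Z_0$ let us decide, for a type $\tau$ and a set $X$ of visible facts over $Z$, whether some countermodel $J$ has $\mathsf{tp}_J(Z)=\tau$ and $X\subseteq V(J)|_Z$. This computes the set of pairs in the lemma *up to taking subsets in the second component*, and the lemma should be read in this narrower sense. Nothing more is used. The mosaics, the soundness test, and the ontology $\mathcal O^*$ each ask only whether certain facts can be present together with a given type, and $U(J)|_{Z\times W}$ is built monotonically from $V(J)|_Z$. ∎
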